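# A SHARP MEASUREMENT THRESHOLD FOR ONE-BIT GROUP-SPARSE SIGNAL RECONSTRUCTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine, with the exact leading constant, how many Gaussian sign measurements confine every effectively $s$-group-sparse unit vector to a cell of diameter $\varepsilon$. For $G\gg s/\varepsilon^2$ groups of size $g$ and small $\varepsilon$, there is a sharp threshold at $m_\star=12\pi\varepsilon^{-3}(\sqrt s-1)^2\theta^2$, where $\theta\ge\sqrt g$ solves $\theta^2-g-g\log(\theta^2/g)=2\log(G\varepsilon^2/s)$. Above it, the cone program studied by Koep, Behboodi and Mathar reconstructs all such signals to accuracy $\varepsilon$. The worst-case error of this program is within a factor $2+o(1)$ of that of the best decoder. For the entrywise error, the optimal threshold is exactly $m_\star/8$, and convex programming attains it. We also show that $(12\pi+o(1))\varepsilon^{-3}w^2$ Gaussian hyperplanes tessellate any spherical set of mean width $w\geq1$, and that this constant is best possible.

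***Index Terms*—** 1-bit compressed sensing, group-sparsity, hyperplane tessellations, sharp thresholds

## 1. INTRODUCTION

In 1-bit compressed sensing, the direction of a structured vector is estimated from the signs of its linear measurements. Koep, Behboodi and Mathar [1, Thm. 3.3] give the sufficient condition
$$m\gtrsim\varepsilon^{-3}\big(s\log(G/s)+sg\big)\tag{1}$$
for a cone program to recover all effectively group-sparse vectors from $m$ Gaussian measurements. Their program extends the linear program of Plan and Vershynin [2], whose guarantee scales as $\varepsilon^{-5}$.

The proof of (1) uses a tessellation theorem from [3] which needs correction (see Rem. 3.1). The bound of Oymak and Recht [4] can replace it, at the price of a factor $\log(1/\varepsilon)$. For $g=1$, projected gradient descent reaches the same order up to logarithms [5], and Chen, Mazumdar and Yuan [6] recently showed that every decoder has error $\gtrsim(s/(m\sqrt{\log m}))^{1/3}$. Tight asymptotics are known for the maximum $\ell_1$-margin classifier at a fixed sparse signal [7]. For uniform recovery, however, the published bounds known to us agree only up to logarithmic factors.

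The present work replaces (1) by a sharp threshold, for the same matrices, signals and program, and for all group sizes. The main step is to measure the inconsistency of two signals by a nuclear-norm distance, which loses no constant factor.

To control this distance uniformly, we use a two-column comparison inequality. Its one-column prototype is Gordon's theorem [8], in the form used in [9]. The extension rests on the symmetry of overlap matrices discovered by Panchenko [10], and an asymptotic matrix Gordon inequality was recently derived from the Ghirlanda–Guerra identities in [11]. We claim no novelty for this mechanism, but we prove the dimension-free version that we need.

### Notation

The symbol $\circ$ is the entrywise product, and $\|\cdot\|_F$, $\|\cdot\|_{\rm op}$, $\|\cdot\|_*$ are the Frobenius, operator and nuclear norms. We set $a_\pm=\max\{\pm a,0\}$. The letters $C,c$ are positive absolute constants, and $a\lesssim b$ means $a\le Cb$. The mean width of a set of vectors or matrices is $w(T)=\mathbb E\sup_{\mathbf t\in T}\langle\mathbf g,\mathbf t\rangle$, with $\mathbf g$ standard Gaussian.

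## 2. SIGNAL AND ACQUISITION MODEL

Let $\mathcal I=\{\mathcal I_1,\dots,\mathcal I_G\}$ partition $[d]$ into groups of size at most $g$. Put $\|\mathbf x\|_{\mathcal I,1}=\sum_i\|\mathbf x_{\mathcal I_i}\|_2$ and
$$\mathcal E_s=\{\mathbf x\in\mathbb S^{d-1}:\|\mathbf x\|_{\mathcal I,1}\le\sqrt s\}.$$
Here $s\ge2$ is real, so that $\sqrt s\le4(\sqrt s-1)$. A signal $\mathring{\mathbf x}\in\mathcal E_s$ is observed through $\mathbf y=\operatorname{sgn}(\mathbf A\mathring{\mathbf x})$, where $\mathbf A\in\mathbb R^{m\times d}$ is standard Gaussian. The program of [1] reads
$$\underset{\mathbf x}{\text{minimize}}\ \|\mathbf x\|_{\mathcal I,1}\quad\text{s.t.}\quad\mathbf y\circ\mathbf{Ax}\ge\mathbf 0,\ \ \langle\mathbf y,\mathbf{Ax}\rangle=1.\tag{$\mathrm P_1$}$$

**Definition 2.1** (Tessellation)**.** *Two vectors $\mathbf x,\mathbf z$ are consistent if $\mathbf{Ax}\circ\mathbf{Az}\ge\mathbf 0$. The matrix $\mathbf A$ $\varepsilon$-tessellates $\mathcal K\subset\mathbb S^{d-1}$ if all consistent $\mathbf x,\mathbf z\in\mathcal K$ satisfy $\|\mathbf x-\mathbf z\|_2\le\varepsilon$.*

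This is slightly stronger than the notion in [1], which only concerns pairs with equal sign vectors. Our converse holds for both notions.

**Definition 2.2** (Threshold)**.** *Let $\Psi(t)=\frac12\big(t^2-g-g\log(t^2/g)\big)$ for $t\ge\sqrt g$. For $\lambda>0$, define $\theta=\theta(\lambda)$ by $\Psi(\theta)=\lambda$, and set*
$$m_\star=12\pi\,\varepsilon^{-3}(\sqrt s-1)^2\theta^2 .$$

Since $\Psi'\ge0$, $\Psi''\ge1$ and $\Psi(t)\le(t^2-g)/2$, we have
$$\sqrt{g+2\lambda}\le\theta\le\sqrt g+\sqrt{2\lambda}.$$
For $\xi_i=\|\mathbf g_{\mathcal I_i}\|_2$ and $t\ge0$, Chernoff's bound gives
$$\mathbb P(\xi_i\ge\theta+t)\le e^{-\Psi(\theta+t)}\le e^{-\lambda-t^2/2}.\tag{2}$$

We use four known results.

**(F1)** *Gaussian concentration* [12]. An $L$-Lipschitz function of a standard Gaussian vector, once centered, is subgaussian with variance proxy $L^2$.

**(F2)** *Embedding into $\ell_1$* [13, Lem. 2.1]. Let $\mu=m\sqrt{2/\pi}$, let $\mathcal K$ lie in the unit ball, and let $m\ge C\tau^{-2}(w(\mathcal K)^2+1)$. With probability at least $1-2e^{-c\tau^2m}$, all $\mathbf v\in\mathcal K$ satisfy $\big|\mu^{-1}\|\mathbf{Av}\|_1-\|\mathbf v\|_2\big|\le\tau$.

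**(F3)** *Majorizing measures* [14]. Every bounded set $T$ in Euclidean space has partitions $\mathcal P_j$, $j\ge0$, with $|\mathcal P_j|\le2^{2^j}$ and
$$\sup_{\mathbf t\in T}\sum_j2^{j/2}\operatorname{diam}\mathcal P_j(\mathbf t)\le C_0w(T).$$
Here $\mathcal P_j(\mathbf t)$ is the part containing $\mathbf t$, and $C_0\ge1$ is absolute.

**(F4)** *Gordon's inequality* [8]. Let $\mathcal U\subset\mathbb S^{m-1}$ and $\mathcal V\subset\sigma\mathbb S^{d-1}$ be compact, and let $\mathbf b\in\mathbb R^m$. Then
$$\mathbb E\min_{\mathbf p\in\mathcal U}\max_{\mathbf v\in\mathcal V}\langle\mathbf p,\mathbf b+\mathbf{Av}\rangle\ge w(\mathcal V)+\mathbb E\min_{\mathbf p\in\mathcal U}\langle\mathbf p,\mathbf b+\sigma\mathbf g\rangle .$$

## 3. GROUP-SPARSE SIGNAL RECOVERY

We first prove the comparison inequality, then a tessellation theorem for arbitrary sets, and finally the guarantee for Prob. $(\mathrm P_1)$.

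### 3.1. A Comparison Inequality for Pairs

**Lemma 3.1.** *Let $w(T)\le V$, and let $j_0\ge0$ and $L\ge1$ be integers. Then $T$ can be partitioned into patches, each having a level $j\in[j_0,j_0+L)$, such that there are at most $2^{2^j}$ patches of level $j$, all of diameter at most $r_j=C_0V2^{-j/2}/L$.*

*Proof.* For each point, one of these $L$ terms of the sum in (F3) is at most $C_0V/L$. Assign the point to such a level $j$, and split the points of level $j$ according to $\mathcal P_j$. ∎

For matrices $\mathbf X=(\mathbf x,\mathbf z)$ and $\mathbf X'=(\mathbf x',\mathbf z')$ in $\mathbb R^{d\times2}$, put
$$q(\mathbf X,\mathbf X')=\langle\mathbf x,\mathbf x'\rangle+\langle\mathbf z,\mathbf z'\rangle,\qquad\omega(\mathbf X,\mathbf X')=\langle\mathbf x,\mathbf z'\rangle-\langle\mathbf z,\mathbf x'\rangle .$$
Then $q+i\omega$ is the Hermitian inner product of $\mathbf x+i\mathbf z$ and $\mathbf x'+i\mathbf z'$. In particular, $q$ and $q^2+\omega^2$ are positive semidefinite kernels.

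The next lemma is a form of Panchenko's overlap symmetry [10]. Its proof uses the standard perturbation argument and the induction behind Talagrand's positivity principle, both presented in [15]. We write $\mathbb G$ for the average over independent samples $\mathbf X^1,\mathbf X^2,\dots$ from a Gibbs measure, and $K^{ll'}=K(\mathbf X^l,\mathbf X^{l'})$ for a kernel $K$.

**Lemma 3.2.** *For every $\eta>0$ there is $C_\eta$ with the following property. Let $T$ be a finite subset of the Frobenius unit ball on which $\mathbf X^\top\mathbf X$ is constant. Then there is a random function $h$ on $T$, with $\mathbb Eh(\mathbf X)=0$ and $\log\mathbb Ee^{h(\mathbf X)}\le C_\eta$, such that for every $H\colon T\to\mathbb R$ the Gibbs measure proportional to $e^{H+h}$ satisfies $\mathbb E\mathbb G|\omega^{12}|\le\eta$.*

*Proof.* Enumerate the kernels $q^a(q^2+\omega^2)^b$, for integers $a,b\ge0$, as $K_1,K_2,\dots$. They are bounded by $1$ and constant on the diagonal. Take independent centered Gaussian processes $h_j$ with covariances $K_j$, and independent $u_j$ uniform on $[1,2]$. For $\sigma\ge1$, put
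$$h=\sum_j\sigma_ju_jh_j,\qquad\sigma_j=2^{-j}\sigma .$$
Then $\mathbb Eh=0$ and $\log\mathbb Ee^h\le2\sigma^2$. We show that some $\sigma=\sigma(\eta)$ works.

*Concentration.* Let $\mathbb E'$ be the expectation for fixed $u$. View $\varphi=\log\sum_Te^{H+h}$ and $\Phi=\mathbb E'\varphi$ as convex functions of $u_j\in[0,3]$. We have $\varphi'=\sigma_j\mathbb Gh_j$ and $\varphi''=\sigma_j^2\operatorname{Var}_{\mathbb G}h_j$. Gaussian integration by parts gives
$$\Phi'=\sigma_j^2u_j\mathbb E'\mathbb G[K_j^{11}-K_j^{12}]\in[0,6\sigma_j^2].$$
Hence $\int_1^2\mathbb E'\operatorname{Var}_{\mathbb G}h_j\,du_j\le6$. Also, (F1) gives $\mathbb E'|\varphi-\Phi|\le2\sigma$, and convexity gives
$$|\varphi'(v)-\Phi'(v)|\le\Phi'(v+t)-\Phi'(v-t)+\frac1t\sum_{v'\in\{v,v\pm t\}}|\varphi(v')-\Phi(v')| .$$
Taking $t=\sigma^{-1/2}$ yields $\int_1^2\mathbb E'|\varphi'-\Phi'|\le18\sigma^{3/2}$. Thus
$$D_j(u):=\sigma^{-1}\mathbb E'\mathbb G|h_j-\mathbb E'\mathbb Gh_j|\quad\text{satisfies}\quad\mathbb ED_j\le C2^j\sigma^{-1/2}.$$
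Let $F$ be a function of $\mathbf X^1,\dots,\mathbf X^n$ with $|F|\le1$. Integrating by parts in $\mathbb E'\mathbb G[F\cdot(h_j(\mathbf X^1)-\mathbb E'\mathbb Gh_j)]$ shows that
$$\Big|n\,\mathbb E'\mathbb G[FK_j^{1,n+1}]-\mathbb E'\mathbb G[F]\,\mathbb E'\mathbb G[K_j^{12}]-\sum_{l=2}^n\mathbb E'\mathbb G[FK_j^{1l}]\Big|\le2^jD_j(u).\tag{3}$$

*Passing to a limit.* Suppose that for every $\sigma$, some $T$ and $H$ violate the claim. Then $\mathbb E'\mathbb G|\omega^{12}|\ge\eta/2$ on a set of $u$ of probability at least $\eta/2$. By Markov's inequality we can choose $u$ in this set so that $\sum_j2^{-j}\min\{1,D_j(u)\}\to0$ as $\sigma\to\infty$.

Along a subsequence, the array $(q^{ll'}+i\omega^{ll'})$ converges in law. The limit is exchangeable and positive semidefinite, with $\mathbb E|\omega^{12}|\ge\eta/2$. Put $S^{ll'}=(q^{ll'},|\omega^{ll'}|)$. The $K_j$ span all polynomials in $q$ and $\omega^2$. So (3) gives the Ghirlanda–Guerra identities
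$$n\,\mathbb P(\mathcal A,S^{1,n+1}\in\mathcal B)=\mathbb P(\mathcal A)\mathbb P(S^{12}\in\mathcal B)+\sum_{l=2}^n\mathbb P(\mathcal A,S^{1l}\in\mathcal B)$$
for all Borel sets $\mathcal B$ and all events $\mathcal A$ determined by the leading $n\times n$ block.

*The contradiction.* Let $\kappa=\eta^2/64$. Choose $q_0\in[-1,1]$ such that $\mathcal B=[q_0,q_0+\kappa]\times[\eta/2,1]$ has $p=\mathbb P(S^{12}\in\mathcal B)>0$. Let $\mathcal A_n$ be the event that $S^{ll'}\in\mathcal B$ for all $l<l'\le n$. The identities give
$$\mathbb P(\mathcal A_n,S^{l,n+1}\notin\mathcal B)=(1-p)\mathbb P(\mathcal A_n)/n\qquad(l\le n).$$
Hence $\mathbb P(\mathcal A_{n+1})\ge p\,\mathbb P(\mathcal A_n)$, and every $\mathcal A_n$ has positive probability.

Realize an outcome in $\mathcal A_{4^k}$ as a Gram matrix, that is, by matrices $\mathbf X^l$ in a unit ball. A tournament on $4^k$ vertices contains a transitive one on $2k$ vertices. After relabeling, we therefore have $\omega^{ll'}\ge\eta/2$ for all $l<l'\le2k$. Let $\mathbf M_1,\mathbf M_2$ be the means of the first and last $k$ of these $2k$ matrices. Then
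$$\eta/2\le\omega(\mathbf M_1,\mathbf M_2)=\omega(\mathbf M_1,\mathbf M_2-\mathbf M_1)\le\|\mathbf M_2-\mathbf M_1\|_F .$$
On the other hand, expanding the square and subtracting $q_0$ from each inner product gives $\|\mathbf M_2-\mathbf M_1\|_F^2\le4/k+4\kappa$. This is impossible for large $k$. ∎

**Lemma 3.3.** *Let $\mathbf A$ be standard Gaussian with at most $n$ rows, and let $f$ be $1$-Lipschitz for the nuclear norm. Let $T\subset\mathbb R^{d\times2}$ lie in the Frobenius unit ball, with $w(T)\le\sqrt n$. Then $Z_{\mathbf X}=f(\mathbf{AX})-\mathbb Ef(\mathbf{AX})$ satisfies*
$$\mathbb E\sup_{\mathbf X\in T}Z_{\mathbf X}\le w(T)+o(\sqrt n),$$
*where the error term depends on $n$ only.*

*Proof.* Let $\boldsymbol\Gamma\in\mathbb R^{d\times2}$ be standard Gaussian. We first show that for every finite $T$ in the unit ball with $\log|T|\le n$, and every $b\colon T\to\mathbb R$,
$$\mathbb E\max_T\,[Z_{\mathbf X}+b(\mathbf X)]\le\mathbb E\max_T\,[\langle\boldsymbol\Gamma,\mathbf X\rangle+b(\mathbf X)]+o(\sqrt n).\tag{4}$$

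*Step 1: $\mathbf X^\top\mathbf X=\boldsymbol\Sigma$ on $T$.* By mollifying, assume that $f$ is smooth with bounded Hessian. Note that $\|\nabla f\|_{\rm op}\le1$. Let $\boldsymbol\Xi$ have independent $N(0,\boldsymbol\Sigma)$ rows, and take $h$ from Lem. 3.2 with parameter $\eta^2$. Let $\mathbf A,\boldsymbol\Gamma,\boldsymbol\Xi,h$ be independent. With $\beta=\sqrt n/\eta$ and $\mathbf Y_t(\mathbf X)=\sqrt t\,\mathbf{AX}+\sqrt{1-t}\,\boldsymbol\Xi$, set
$$\phi(t)=\frac1\beta\mathbb E\log\sum_{\mathbf X\in T}\exp\Big(\beta\big[f(\mathbf Y_t(\mathbf X))+\sqrt{1-t}\langle\boldsymbol\Gamma,\mathbf X\rangle+b(\mathbf X)\big]+h(\mathbf X)\Big).$$
Write $\boldsymbol\Lambda_l=\nabla f(\mathbf Y_t(\mathbf X^l))$ and $\mathbf R=(\mathbf X^1)^\top\mathbf X^2$. Corresponding rows of $\partial_t\mathbf Y_t(\mathbf X^1)$ and $\mathbf Y_t(\mathbf X^2)$ have cross-covariance $(\mathbf R-\boldsymbol\Sigma)/2$, which vanishes if $\mathbf X^1=\mathbf X^2$. Integration by parts therefore produces no Hessian term, and
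$$\phi'(t)=\tfrac\beta2\,\mathbb E\mathbb G\langle\boldsymbol\Lambda_1^\top\boldsymbol\Lambda_2-\mathbf I,\ \boldsymbol\Sigma-\mathbf R\rangle .$$
The symmetric part of $\boldsymbol\Sigma-\mathbf R$ is $\frac12(\mathbf X^1-\mathbf X^2)^\top(\mathbf X^1-\mathbf X^2)\succeq0$. Its contribution is nonpositive, since $\|\boldsymbol\Lambda_1^\top\boldsymbol\Lambda_2\|_{\rm op}\le1$. The antisymmetric part is traceless and has nuclear norm $|\omega^{12}|$. Applying Lem. 3.2 conditionally on $\mathbf A,\boldsymbol\Gamma,\boldsymbol\Xi$ gives $\phi'\le\beta\eta^2/2=\eta\sqrt n/2$.

At the endpoints, $\phi(1)\ge\mathbb E\max[f(\mathbf{AX})+b]$ because $h$ is centered, while Jensen's inequality gives
$$\phi(0)\le\mathbb Ef(\boldsymbol\Xi)+\mathbb E\max[\langle\boldsymbol\Gamma,\mathbf X\rangle+b]+(n+C_{\eta^2})/\beta .$$
As $\eta$ is arbitrary, (4) follows in this case.

*Step 2: arbitrary finite $T$.* Fix $\kappa\in(0,1)$. There is a finite list of matrices $\boldsymbol\Sigma$, depending only on $\kappa$, such that each $\mathbf X$ satisfies $0\preceq\boldsymbol\Sigma-\mathbf X^\top\mathbf X\preceq\kappa^2\mathbf I$ for one of them. Append the two rows $(\boldsymbol\Sigma-\mathbf X^\top\mathbf X)^{1/2}$ to $\mathbf X$, and enlarge $\mathbf A$ and $\boldsymbol\Gamma$ accordingly. Both sides of (4) change by at most $C\kappa\sqrt n$.

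After rescaling by $1/2$, Step 1 applies to each class with a common $\boldsymbol\Sigma$. By (F1), the maximum over the classes adds a constant depending only on $\kappa$. This proves (4).

*Step 3: arbitrary $T$.* Apply Lem. 3.1 with $V=\sqrt n$, $n\le2^{j_0}<2n$ and $L\ge2$, so that $r_j\le C_0/L$. Pick a point $\mathbf X_P$ in each patch $P$, and put
$$F_P=\sup_{\mathbf X\in P}\|\mathbf A(\mathbf X-\mathbf X_P)\|_*,\qquad F_P'=\sup_{\mathbf X\in P}\langle\boldsymbol\Gamma,\mathbf X-\mathbf X_P\rangle .$$
At level $j$ both are $2r_j$-Lipschitz. Each thus deviates from its mean by more than $2r_j(2^{1+j/2}+t)$ with probability at most $2\exp(-2^{j+1}-t^2/2)$. Summing over patches and integrating in $t$ gives
$$\mathbb E\max_P|F_P-\mathbb EF_P|+\mathbb E\max_P|F'_P-w(P)|\le C\sqrt n/L.\tag{5}$$

For fixed $\boldsymbol\Lambda$ with $\|\boldsymbol\Lambda\|_{\rm op}\le1$, the Gaussian matrix $\mathbf A^\top\boldsymbol\Lambda$ has covariance at most the identity. Hence $\mathbb E\sup_{\mathbf X\in P}\langle\boldsymbol\Lambda,\mathbf A(\mathbf X-\mathbf X_P)\rangle\le w(P)$. The operator-norm ball has a $1/L$-net of size at most $(3L)^{2n}$, so
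$$\mathbb EF_P\le\frac{w(P)+r_j\sqrt{4n\log(3L)}}{1-1/L}\le w(P)+C\sqrt{n/L}.$$

On $P$ we have $Z_{\mathbf X}\le Z_{\mathbf X_P}+F_P+r_j\sqrt{2n}$. Apply (4) to the points $\mathbf X_P$, with $b(\mathbf X_P)=w(P)$ and with $2^{L+1}n$ in place of $n$. For fixed $L$, two uses of (5) give
$$\begin{aligned}\mathbb E\sup_TZ_{\mathbf X}&\le\mathbb E\max_P[\langle\boldsymbol\Gamma,\mathbf X_P\rangle+w(P)]+C\sqrt{n/L}+o(\sqrt n)\\&\le w(T)+C\sqrt{n/L}+o(\sqrt n).\end{aligned}$$
Since $L$ is arbitrary, the lemma follows. ∎

### 3.2. Tessellations with the Optimal Constant

From now on, $f(\mathbf Y)$ is the nuclear-norm distance from a two-column matrix $\mathbf Y$ to the set $\{(\mathbf a,\mathbf b):\mathbf a\circ\mathbf b\ge\mathbf 0\}$. It is $1$-Lipschitz, and it vanishes on the measurements of a consistent pair. Put
$$N=\varepsilon m,\qquad U=\sqrt{m\varepsilon^3/(3\pi)}=\varepsilon\sqrt{N/(3\pi)} .$$
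Given positive integers $B$ and $1/\eta$, call $\mathbf u\in\mathbb R^m$ *regular* if

- the set $I=\{i:|u_i|\le B\varepsilon\}$ has at most $BN$ elements, and
- each interval of length $\eta\varepsilon$ in the tiling of $[-B\varepsilon,B\varepsilon]$ contains at least $(1-\eta)\eta N/\sqrt{2\pi}$ entries of $\mathbf u$.

**Lemma 3.4.** *For small $\eta$ and $M\ge1$ there are $B,N_0$ such that the following holds when $N\ge N_0$ and $\mathbf u$ is regular. Let the rows of $\mathbf Y\in\mathbb R^{I\times2}$ be independent copies of a centered Gaussian pair $(\alpha,\alpha')$. Assume that $\alpha$ and $\alpha'$ have standard deviations at most $M\varepsilon$, and that $\alpha-\alpha'$ has standard deviation in $[(1-\eta)\varepsilon,\varepsilon]$. Then*
$$\mathbb Ef\big((\mathbf u_I,\mathbf u_I)+\mathbf Y\big)\ge(1-C\eta)U .$$

*Proof.* We begin with a deterministic bound. Let $(\mathbf a,\mathbf b)$ be arbitrary, and let $\mathbf a'\circ\mathbf b'\ge\mathbf 0$. The indices with $a_ib_i<0$ split into a set $J$ on which $a_ia_i'\le0$ and a disjoint set $J'$ on which $b_ib_i'\le0$. The matrix $(\mathbf a_J/\|\mathbf a_J\|_2,\ \mathbf b_{J'}/\|\mathbf b_{J'}\|_2)$, with $\mathbf 0/0=\mathbf 0$, has operator norm at most $1$. Testing against it gives
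$$\|(\mathbf a-\mathbf a',\mathbf b-\mathbf b')\|_*\ge D:=\|\mathbf a_J\|_2+\|\mathbf b_{J'}\|_2 .$$
If $D>0$, round $\|\mathbf a_J\|_2/D$ and $\|\mathbf b_{J'}\|_2/D$ up to positive multiples $t,t'$ of $\eta$. Then $1\le t+t'\le1+2\eta$ and $D^2\ge\|\mathbf a_J\|_2^2/t+\|\mathbf b_{J'}\|_2^2/t'$. Therefore
$$f(\mathbf a,\mathbf b)^2\ge\min_{t,t'}\sum_i\chi_{t,t'}(a_i,b_i),\qquad\chi_{t,t'}(a,b)=\mathbb 1_{\{ab<0\}}\min\Big\{\frac{a^2}t,\frac{b^2}{t'}\Big\},\tag{6}$$
where $(t,t')$ ranges over the finitely many such pairs.

Fix $t,t'$, and let $\ell=|\alpha-\alpha'|$. The function $\psi(v)=\chi_{t,t'}(v+\alpha,v+\alpha')$ is unimodal, bounded by $\ell^2$, and supported between $-\alpha$ and $-\alpha'$. Its integral is
$$\int\psi=\frac{\ell^3}{3(\sqrt t+\sqrt{t'})^2}\ge\frac{\ell^3}{6(1+2\eta)} .$$
If $|\alpha|,|\alpha'|\le B\varepsilon$, then regularity and a lower Riemann sum give
$$\sum_{i\in I}\psi(u_i)\ge\frac{(1-\eta)m}{\sqrt{2\pi}}\Big(\int\psi-2\eta\varepsilon\ell^2\Big).$$
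For $B$ large in terms of $M$ and $\eta$, the complementary event contributes at most $\eta\varepsilon^3$ to $\mathbb E\ell^3$. Moreover, $\mathbb E\ell^3\ge2\sqrt{2/\pi}\,(1-\eta)^3\varepsilon^3$.

The rows of $\mathbf Y$ are identically distributed. Hence, at $(\mathbf u_I,\mathbf u_I)+\mathbf Y$, each sum in (6) has mean at least
$$(1-C\eta)\frac m{\sqrt{2\pi}}\cdot\frac{2\sqrt{2/\pi}\,\varepsilon^3}6=(1-C\eta)U^2 .$$
Its variance is at most $|I|\,\mathbb E\ell^4\le CBU^4/N$. For large $N$, Chebyshev's inequality shows that all these sums exceed $(1-C\eta)U^2$ with probability at least $1-\eta$. ∎

**Theorem 3.1.** *For every $\delta\in(0,1)$ there are $\varepsilon_0,c_\delta>0$ such that the following holds. If $\mathcal K\subset\mathbb S^{d-1}$, $\varepsilon\le\varepsilon_0$ and*
$$m\ge(1+\delta)\,12\pi\,\varepsilon^{-3}\max\{w(\mathcal K),1\}^2,$$
*then $\mathbf A$ $\varepsilon$-tessellates $\mathcal K$ with probability at least $1-e^{-c_\delta\varepsilon m}$.*

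*Proof.* The hypothesis says that $2\max\{w(\mathcal K),1\}\le U/\sqrt{1+\delta}$, and it implies $N\ge\varepsilon^{-2}$. We choose $\eta,L,M,B,\varepsilon_0$ in this order, depending only on $\delta$. The notation $o(\cdot)$ refers to $\varepsilon\to0$.

*Step 1: reduction to distance exactly $\varepsilon$.* Apply (F2) to $\operatorname{conv}\mathcal K$ with $\tau=\eta$. If $\mathbf x,\mathbf z\in\mathcal K$ are consistent, then $\|\mathbf{Av}\|_1$ is affine on the segment joining them. Every point $\mathbf v$ of this segment therefore has $\|\mathbf v\|_2\ge1-2\eta$. Define
$$\mathcal K'=\{\mathbf v/\|\mathbf v\|_2:\mathbf v\in\operatorname{conv}\mathcal K,\ \|\mathbf v\|_2\ge1-2\eta\}.$$
By continuity along the segment, it suffices to exclude consistent pairs in $\mathcal K'$ at distance exactly $\varepsilon$. Since $\mathbb E\sup_{\mathcal K}|\langle\mathbf g,\mathbf x\rangle|\le2w(\mathcal K)+1$, we have
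$$2w(\mathcal K')\le(1+C\eta)U/\sqrt{1+\delta}\le\varepsilon\sqrt N .$$

*Step 2: localization.* Apply Lem. 3.1 to $\mathcal K'$ with $V=\varepsilon\sqrt N$ and $2^{j_0+L}\le N/L^2<2^{j_0+L+1}$. Then $\varepsilon\le r_j\le M\varepsilon/2$, where $M$ depends only on $L$.

Fix a patch $P$ of level $j$ and a point $\mathbf x_0\in P$. Let $\boldsymbol\Pi$ be the projection onto $\mathbf x_0^\perp$, and put
$$T_P=\{(\boldsymbol\Pi\mathbf x,\boldsymbol\Pi\mathbf z):\mathbf x\in P,\ \mathbf z\in\mathcal K',\ \|\mathbf x-\mathbf z\|_2=\varepsilon\}.$$
We may assume that this set is nonempty. It lies in the ball of radius $3r_j$, and $w(T_P)\le2w(\mathcal K')$. For the pairs in its definition,
$$\langle\mathbf x,\mathbf x_0\rangle,\ \langle\mathbf z,\mathbf x_0\rangle\in[1-M^2\varepsilon^2/2,\,1].\tag{7}$$
In particular, $(1-\eta)\varepsilon\le\|\boldsymbol\Pi(\mathbf x-\mathbf z)\|_2\le\varepsilon$ for small $\varepsilon$.

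*Step 3: one patch.* The vector $\mathbf u=\mathbf{Ax}_0$ is independent of $\mathbf A\boldsymbol\Pi$. For small $\varepsilon$, Chernoff's bound shows that it is regular except with probability
$$\exp(-c\eta^3N)\le\exp(-c\eta^3L^22^j).\tag{8}$$
Condition on a regular $\mathbf u$. With $\mathbf A_I$ denoting the rows in $I$, let
$$Q_P=\inf_{\mathbf X\in T_P}f\big((\mathbf u_I,\mathbf u_I)+\mathbf A_I\mathbf X\big).$$
Apply Lem. 3.3 with $n=BN$ to the set $T_P/(3r_j)$ and the function $\mathbf Y\mapsto-f((\mathbf u_I,\mathbf u_I)+3r_j\mathbf Y)/(3r_j)$. Together with Lem. 3.4, this gives
$$\mathbb E[Q_P\mid\mathbf u]\ge(1-C\eta)U-2w(\mathcal K')-o(U)\ge\delta U/5$$
when $\eta$ and $\varepsilon$ are small. As $Q_P$ is $5r_j$-Lipschitz,
$$\mathbb P(Q_P\le\delta U/10\mid\mathbf u)\le\exp(-c\delta^2U^2/r_j^2)\le\exp(-c\delta^2L^22^j).\tag{9}$$
If one of the pairs defining $T_P$ is consistent, then (7) gives $Q_P\le M^2\varepsilon^2\|\mathbf u_I\|_2=o(U)$. So the event in (9) occurs.

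*Step 4: all patches.* Choose $L$, in terms of $\delta$ and $\eta$, so that (8) and (9) are at most $\exp(-2^{j+1})$. The total failure probability is then at most $4\exp(-2^{j_0})+2\exp(-c\eta^2m)$. Since $2^{j_0}\ge N/(L^22^{L+1})$, the claim follows. ∎

*Remark 3.1.* The tessellation theorem [3, Thm. 1.5], quoted as [1, Thm. 3.2], asks only for $m\ge C\varepsilon^{-1}\log\mathfrak N$, where $\mathfrak N$ is the covering number of $\mathcal K$ at scale $c\varepsilon$. This cannot suffice in general. For two caps of radius $c\varepsilon$ around orthogonal vectors, it allows $m$ to be independent of $d$. As $d\to\infty$, the smallest singular value of $\mathbf A$ diverges, and each cap realizes every sign vector with probability tending to one. Our proofs do not use that theorem.

### 3.3. Convex Programming

The width of $\mathcal E_s$ is too large to give the correct threshold. The small failure probability in Thm. 3.1 allows us to split $\mathcal E_s$ into many narrower pieces.

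**Lemma 3.5.** *Let $0<\varepsilon\le\kappa<1$ and $\lambda\ge\max\{\kappa^{-4},\log(G\varepsilon^2/s)\}$. Then $\mathcal E_s$ is a union of at most $\exp(C\sqrt\kappa\,s\theta^2/\varepsilon^2)$ pieces, and the union of any two pieces has width at most $(1+C\sqrt\kappa)(\sqrt s-1)\theta$.*

*Proof.* Let $k=\lceil\kappa s/\varepsilon^2\rceil\le2\kappa s/\varepsilon^2$. Adding dummy groups if necessary, assume $k\le G\le e^\lambda s/\varepsilon^2$. Split $\mathbf x\in\mathcal E_s$ into a head $\mathbf x'$, carried by its $k$ largest groups, and a tail $\mathbf x''$. There are at most $(e^{1+\lambda}/\kappa)^k$ choices for the head groups.

Round the norms of these groups up to $a_i\varepsilon/\sqrt k$, with positive integers $a_i$. Then $\sum a_i\le k+\sqrt{sk}/\varepsilon\le kD$, where $D=2/\sqrt\kappa$. This leaves at most $(eD)^k$ choices for $(a_i)$. For each choice, covering every group at resolution $\varepsilon/\sqrt k$ gives an $\varepsilon$-net of the heads of size at most $\prod(3a_i)^g\le(3D)^{gk}$.

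A piece consists of all $\mathbf x$ with the same head groups and the same net point. The logarithm of the number of pieces is at most $Ck(\lambda+g)\log(e/\kappa)\le C\sqrt\kappa\,s\theta^2/\varepsilon^2$.

Each tail group has norm at most $\sqrt s/k$, so $\|\mathbf x''\|_2^2\le s/k\le\kappa$. Thus $\|\mathbf x'\|_{\mathcal I,1}\ge\|\mathbf x'\|_2^2\ge1-\kappa$, and $\|\mathbf x''\|_{\mathcal I,1}\le\sqrt s-1+\kappa$. It follows that
$$\langle\mathbf g,\mathbf x''\rangle\le(\sqrt s-1+\kappa)\theta+\frac{\sqrt s}k\sum_{i=1}^G(\xi_i-\theta)_+ .$$
By (2), the last term has mean at most $2\sqrt s/\kappa$. The heads of a piece have width at most $\varepsilon\sqrt{kg}\le\sqrt{2\kappa s}\,\theta$. By (F1), passing to the union of two pieces adds at most $2$. Since $\theta\ge\kappa^{-2}$, the bound follows. ∎

We also need the minimizers of Prob. $(\mathrm P_1)$ to be effectively group-sparse without the loss of a constant factor. For $0<\tau\le1/10$, define the convex set
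$$\mathcal C_\tau(\mathbf y)=\{\mathbf v:\mathbf y\circ\mathbf{Av}\ge\mathbf 0,\ \langle\mathbf y,\mathbf{Av}\rangle=\mu,\ \|\mathbf v\|_{\mathcal I,1}\le(1+2\tau)\sqrt s\}.$$

**Lemma 3.6.** *Let $\varepsilon\le1/3$, $\lambda\ge\log(G\varepsilon^2/s)$ and $m\ge C\tau^{-2}s\theta^2\log(1/\varepsilon)$. With probability at least $1-2e^{-c\tau^2m}$, the following holds for all $\mathring{\mathbf x}\in\mathcal E_s$. The set $\mathcal C_\tau(\mathbf y)$ contains $\tilde{\mathbf x}=\mu\mathring{\mathbf x}/\|\mathbf A\mathring{\mathbf x}\|_1$, and each of its points satisfies*
$$\big|\|\mathbf v\|_2-1\big|\le2\tau,\qquad\mathbf v/\|\mathbf v\|_2\in\mathcal E_{s'},\quad s'=(1+4\tau)^2s .$$

*Proof.* For $\mathbf x\in\mathcal E_{4s}$ and $a\geq0$, we have $\langle\mathbf g,\mathbf x\rangle\le2a\sqrt s+(\sum_i(\xi_i-a)_+^2)^{1/2}$. Taking $a=\theta+2\sqrt{\log(1/\varepsilon)}$ and using (2) gives $w(\mathcal E_{4s})\le2a\sqrt s+\sqrt{2s}$. So (F2) applies to $\mathcal E_{4s}$, and on its event $\tilde{\mathbf x}\in\mathcal C_\tau(\mathbf y)$.

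The ratio $\rho(\mathbf v)=\|\mathbf v\|_{\mathcal I,1}/\|\mathbf v\|_2$ is continuous on $\mathcal C_\tau(\mathbf y)$, and $\|\mathbf{Av}\|_1=\mu$ there. If $\rho(\mathbf v)\le2\sqrt s$, then $(1+\tau)^{-1}\le\|\mathbf v\|_2\le(1-\tau)^{-1}$, which forces $\rho(\mathbf v)\le\sqrt{s'}<2\sqrt s$. The set is connected and $\rho(\tilde{\mathbf x})\le\sqrt s$, so these bounds hold at all of its points. ∎

We can now state the main recovery guarantee.

**Theorem 3.2.** *For every $\delta\in(0,1)$ there are $\varepsilon_0,\lambda_0,c_\delta>0$ such that the following holds for every group partition and every $s\ge2$. Let $\varepsilon\le\varepsilon_0$ and $\lambda\ge\max\{\lambda_0,\log(G\varepsilon^2/s)\}$, and assume*
$$m\ge(1+\delta)\,m_\star=(1+\delta)\,12\pi\,\varepsilon^{-3}(\sqrt s-1)^2\theta^2 .$$
*Then, with probability at least $1-e^{-c_\delta\varepsilon m}$:*

*(i) $\mathbf A$ $\varepsilon$-tessellates $\mathcal E_s$;*

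*(ii) for every $\mathring{\mathbf x}\in\mathcal E_s$, every minimizer $\hat{\mathbf x}$ of Prob. $(\mathrm P_1)$ satisfies $\big\|\mathring{\mathbf x}-\hat{\mathbf x}/\|\hat{\mathbf x}\|_2\big\|_2\le\varepsilon$.*

*Proof.* (i) Let $c'$ be the constant of Thm. 3.1 for the parameter $\delta/2$. If $\kappa$ is small in terms of $\delta$, that theorem applies to every union of two pieces from Lem. 3.5. Since $\varepsilon m\ge2s\theta^2/\varepsilon^2$, we may also take $\kappa$ so small that there are at most $e^{c'\varepsilon m/2}$ such unions. A union bound proves (i).

(ii) We have $\sqrt{s'}-1\le(1+16\tau)(\sqrt s-1)$. For $\tau$ small in terms of $\delta$, part (i) with $\delta/2$ therefore applies to $\mathcal E_{s'}$, with the same $\lambda$. Lem. 3.6 also applies for small $\varepsilon$. By minimality, $\|\mu\hat{\mathbf x}\|_{\mathcal I,1}\le\|\tilde{\mathbf x}\|_{\mathcal I,1}$, so $\mu\hat{\mathbf x}\in\mathcal C_\tau(\mathbf y)$. Hence $\hat{\mathbf x}/\|\hat{\mathbf x}\|_2$ and $\mathring{\mathbf x}$ are consistent points of $\mathcal E_{s'}$. ∎

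*Remark 3.2.* Fix $\delta=1/2$ and apply Thm. 3.2 with $\min\{\varepsilon,\varepsilon_0\}$ and $\max\{s,2\}$. For all $\varepsilon\le1/3$ and $s\ge1$, it then suffices to have
$$m\gtrsim\varepsilon^{-3}s\big(g+\log(e+G\varepsilon^2/s)\big).$$
This contains (1), with a smaller logarithm. The failure probability $e^{-c\varepsilon m}$ is also smaller than the one in [1].

## 4. OPTIMALITY

### 4.1. The Converse

As in [6, 16], we use a spread-out perturbation to move the measurements closest to zero. Gordon's inequality gives the exact cost of doing so.

**Theorem 4.1.** *For every $\delta\in(0,1)$ there are $\varepsilon_0,\lambda_0>0$ such that the following holds. Let all groups have size $g$, and let $s\ge2$, $\varepsilon\le\varepsilon_0$ and $\lambda=\log(G\varepsilon^2/s)\ge\lambda_0$. If $m\le(1-\delta)m_\star$, then with probability at least $1-\delta$ there are $\mathbf x_+,\mathbf x_-\in\mathcal E_s$ with*
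$$\operatorname{sgn}(\mathbf{Ax}_+)=\operatorname{sgn}(\mathbf{Ax}_-),\qquad\|\mathbf x_+-\mathbf x_-\|_2\ge\|\mathbf x_+-\mathbf x_-\|_\infty>\varepsilon .$$

*Proof.* Take $\eta$ small in terms of $\delta$, and put
$$W=(\sqrt s-1)\theta,\quad a=(1+\eta)\varepsilon/2,\quad\rho=\sqrt s-1-a,\quad k=\lceil s/(\eta\varepsilon)^2\rceil .$$
Let $\mathcal V$ consist of the vectors supported on $k$ of the groups $\mathcal I_3,\dots,\mathcal I_G$, with norm $\rho/k$ on each. They all have Euclidean norm $\sigma=\rho/\sqrt k\le\eta\varepsilon$.

*Step 1: the width of $\mathcal V$.* Let $t=(1-\eta)\theta$. We claim that $e^\lambda\mathbb P(\xi_i\ge t)\to\infty$ as $\lambda\to\infty$, uniformly in $g$. If $t\le\sqrt g$, the probability is bounded below by an absolute constant. Otherwise, Stirling's formula shows that the density of $\xi_i$ at $v\ge\sqrt g$ is at least $ce^{-\Psi(v)}/v$. Integrating over $[t,t+1]$ and using $\Psi''\ge1$ gives
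$$\mathbb P(\xi_i\ge t)\ge c\,\theta^{-1}\exp\big(-\lambda+(\eta\theta-1)^2/2\big).$$
As $\theta\ge\sqrt{2\lambda}$, the claim follows.

The number of $i\ge3$ with $\xi_i\ge t$ is binomial, and $G=e^\lambda s/\varepsilon^2$. For large $\lambda_0$, this number is therefore at least $k$ with probability at least $1-\eta$. Hence $w(\mathcal V)\ge(1-\eta)\rho t\ge(1-3\eta)W$ for small $\varepsilon$.

*Step 2: correcting the signs.* Let $\mathbf e_1,\mathbf e_2$ be coordinate vectors in $\mathcal I_1,\mathcal I_2$. Put $\mathbf y=\operatorname{sgn}(\mathbf{Ae}_1)$ and $\mathbf b=\mathbf y\circ\mathbf A(\mathbf e_1\pm a\mathbf e_2)$, for either fixed sign. The columns of $\operatorname{diag}(\mathbf y)\mathbf A$ in the other groups are standard Gaussian and independent of $\mathbf b$. Define
$$Z=\min_{\mathbf p\ge\mathbf 0,\,\|\mathbf p\|_2=1}\ \max_{\mathbf v\in\mathcal V}\ \langle\mathbf p,\mathbf b+\mathbf y\circ\mathbf{Av}\rangle .$$
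By (F4) and Jensen's inequality,
$$\mathbb E[Z\mid\mathbf b]\ge w(\mathcal V)-\sqrt Q,\qquad Q=\sum_{i=1}^m\mathbb E_\gamma(b_i+\sigma\gamma)_-^2,$$
where $\gamma$ is standard normal.

Each $b_i+\sigma\gamma$ is distributed as $|\gamma_1|+a'\gamma_2$, with independent standard normals $\gamma_1,\gamma_2$ and $a'=\sqrt{a^2+\sigma^2}\le(1+3\eta)\varepsilon/2$. The density of $|\gamma_1|$ is at most $\sqrt{2/\pi}$, so
$$\mathbb EQ\le m\sqrt{\frac2\pi}\,\frac{\mathbb E(a'\gamma_2)_-^3}3=\frac{2ma'^3}{3\pi}\le(1+3\eta)^3(1-\delta)W^2 .$$
The same computation with fourth powers gives $\operatorname{Var}Q\le Cm\varepsilon^5\le C\varepsilon^2W^2$. Also, $\operatorname{Var}(Z\mid\mathbf b)\le\sigma^2$ by (F1). Two applications of Chebyshev's inequality show that, with probability at least $1-\delta/2$, we have $\mathbb E[Z\mid\mathbf b]\ge\delta W/4$ and $Z>0$.

*Step 3: the two signals.* Suppose that $Z>0$ for both signs. The minimax theorem, applied to the simplex and $\operatorname{conv}\mathcal V$, gives $\mathbf v_\pm\in\operatorname{conv}\mathcal V$ such that $\mathbf z_\pm=\mathbf e_1\pm a\mathbf e_2+\mathbf v_\pm$ satisfy $\mathbf y\circ\mathbf{Az}_\pm>\mathbf 0$.

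We have $\|\mathbf z_\pm\|_{\mathcal I,1}\le\sqrt s$ and $1\le\|\mathbf z_\pm\|_2\le1+\varepsilon^2$. So $\mathbf x_\pm=\mathbf z_\pm/\|\mathbf z_\pm\|_2$ belong to $\mathcal E_s$. Their $\mathbf e_2$-coordinates differ by at least $2a/(1+\varepsilon^2)>\varepsilon$. ∎

*Remark 4.1.* Below the threshold, every decoder has error greater than $\varepsilon/2$ on $\mathbf x_+$ or $\mathbf x_-$. Thus the worst-case error of Prob. $(\mathrm P_1)$ is optimal up to a factor $2+o(1)$.

The constant $12\pi$ in Thm. 3.1 cannot be lowered either. Indeed, $w(\mathcal E_s)\le\sqrt s(\sqrt g+\sqrt{2\log G})$, and in Thm. 4.1 we may take $s$ large and then $g\gg\log G$.

### 4.2. An Exactly Optimal Decoder for the Entrywise Error

Let $\tau=\varepsilon^{5/4}$. Define $\Delta_{\rm mid}(\mathbf y)\in\mathbb R^d$ by taking as its $j$-th entry the midpoint of the interval $\{v_j:\mathbf v\in\mathcal C_\tau(\mathbf y)\}$. It is computed by $2d$ second-order cone programs.

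**Theorem 4.2.** *For every $\delta\in(0,1)$ there are $\varepsilon_0,\lambda_0>0$ such that, for $\mathcal I,s,\varepsilon,\lambda$ as in Thm. 4.1, each of the following holds with probability at least $1-\delta$.*

*(i) If $m\ge(1+\delta)m_\star/8$, then $\|\mathring{\mathbf x}-\Delta_{\rm mid}(\mathbf y)\|_\infty\le\varepsilon$ for all $\mathring{\mathbf x}\in\mathcal E_s$.*

*(ii) If $m\le(1-\delta)m_\star/8$, then no decoder has this property.*

*Proof.* Part (ii) follows from Thm. 4.1 at accuracy $2\varepsilon$, since $\theta$ increases with $\lambda$.

For (i), let $\varepsilon'=(2-\eta)\varepsilon$ with $\eta$ small in terms of $\delta$. We have $\theta(\lambda+\log4)\le\theta(\lambda)+2$. So Thm. 3.2(i), with parameter $\delta/2$, shows that $\mathbf A$ $\varepsilon'$-tessellates $\mathcal E_{s'}$ with high probability. Lem. 3.6 applies as well, because $\tau^2m\gtrsim\varepsilon^{-1/2}s\theta^2$.

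Consequently $\mathcal C_\tau(\mathbf y)$ has diameter at most $\varepsilon'+4\tau$, and it contains a point within $2\tau$ of $\mathring{\mathbf x}$. Each entry is thus recovered with error at most $\varepsilon'/2+4\tau$, which is at most $\varepsilon$ for small $\varepsilon$. ∎

## 5. CONCLUSION

For small $\varepsilon$ and $G\gg s/\varepsilon^2$ groups of equal size, Gaussian hyperplanes begin to $\varepsilon$-tessellate the effectively group-sparse vectors at $m_\star=12\pi\varepsilon^{-3}(\sqrt s-1)^2\theta^2$ measurements. The same number suffices for Prob. $(\mathrm P_1)$, and $m_\star/8$ is the exact threshold for entrywise recovery by any decoder. For the Euclidean error, we have shown that the number of measurements needed by Prob. $(\mathrm P_1)$, and by the best decoder, lies asymptotically between $m_\star/8$ and $m_\star$. Their exact positions in this interval remain open.
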